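# Platoon-Wide Risk of Collision and Detachment: A Sharp Time-Delay-Induced Limit Under Arbitrary Relative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order as the number $n$ of vehicles grows, the least value-at-risk of a collision or detachment anywhere in a platoon at any time of a trip. The vehicles are double integrators driven by independent white noise of magnitude $g$. They measure only relative states, information travels at $c$ vehicles per unit time, and the trip begins after the platoon has run for time at least $n/c$. The minimum is over all controllers with this information, including nonlinear, time-varying and randomized ones. For a fixed trip length and confidence level, the required spacing is $(\sqrt3+o(1))|g|c^{-3/2}\log n$. We find the sharp asymptotics uniformly over all trip lengths $T$ and failure probabilities $\varepsilon\le 1/2$; the formula changes at $1+cT=\varepsilon n$. Given exact measurements and unrestricted relaying, one explicit linear controller started in formation attains the limit for every $T$ and $\varepsilon$, with input variance bounded in $n$.

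## I. Introduction

A platoon is safe only if every gap stays within bounds for the whole trip. Noise disturbs all gaps, and the information needed to correct them arrives late. The basic design question is how much road each vehicle needs when the controller is as good as possible.

Somarakis, Ghaedsharaf and Motee [1] studied this question for a linear consensus law with a uniform delay $\tau$. They computed the value-at-risk of collision and detachment for one pair of vehicles at one instant. They showed that the standard deviation of a gap is at least about $2.85|g|\tau^{3/2}$, a value attained by a complete graph. Events involving many pairs were bracketed by the Boole–Fréchet inequalities, and heterogeneous delays were left open. Their results do not say which limitations belong to the delay and which to the consensus law. We answer this for long platoons in which information has to be relayed.

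*Related Literature:* The analysis of [1] has been extended to cascading collisions [2], distributionally robust risk [3] and entropic value-at-risk [4]. These works retain the consensus law and study steady-state gaps. Limits on mean-square performance under local relative feedback are known for static controllers [5] and for a class of linear dynamic controllers [6].

The closest result for nonlinear controllers is due to Farnam and Sarlette [7]. They rule out worst-case string stability for homogeneous discrete-time controllers, by combining finite propagation speed with a disturbance that varies linearly along the chain. We use the same profile. Accumulating an error over nested intervals through indistinguishable executions is an idea from worst-case clock synchronization [8], [9]. Neither line of work estimates the probability of failure under noise.

Our change of measure uses the fractional moment method of Kahane and Peyrière [12], and is related to the detection of a signal on a random branch of a tree [13]. Two-regime formulas like ours occur in Derrida's generalized random energy model [14]. Our controller is designed through its closed-loop response, following the convex descriptions of propagation constraints in [10] and of relative feedback in [11].

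*Contributions:* We assume relative measurements, a finite information speed (Assumption 1), and a trip that starts after time $n/c$. All results concern large $n$.

1. Theorem 1 bounds the platoon-wide risk from below for every controller. At a fixed confidence level, a slightly smaller margin is violated with probability tending to one.
2. Theorem 2 attains this bound, including its constant, with one linear controller that uses exact relayed measurements. Nonlinear feedback therefore gives no first-order advantage.
3. Section VII derives the least road space, the least gap range and the longest safe trip. Section VIII shows that on a path with bounded independent link delays of common mean, only the mean matters. It also shows that the consensus law with bounded range has spacing errors of order at least $\sqrt n$.

The main difficulty is the lower bound. Under nonlinear feedback the gaps are not Gaussian, and a bound on their variances does not bound their quantiles. A controller might also protect most gaps by sacrificing a few. Proofs are in the appendices.

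## II. Preliminaries

We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $z_+=\max\{z,0\}$, and $\ell=\log n$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameter $\kappa$ below.

*Communication Graph:* The vehicles $1,\dots,n$ are the nodes of a connected undirected graph. Link $(i,j)$ has a constant delay $\tau_{ij}=\tau_{ji}>0$. Let $\tau(i,j)$ be the least total delay of a path from $i$ to $j$.

**Assumption 1.** There are $c>0$ and $\kappa\ge1$ such that, for all $i,j$,
$$\big|\,c\,\tau(i,j)-|i-j|\,\big|\le\kappa\min\Big\{|i-j|,\sqrt{|i-j|\,\ell}\Big\}.$$

We call $c$ the information speed. The parameter $\kappa$ stays fixed as $n$ grows. For example, links of range $r$ and delay $\tau$ give $c=r/\tau$.

*Probability Theory:* Let $\xi=(\xi_1,\dots,\xi_n)$ be independent standard Brownian motions. For a deterministic $h\in L^2(\{1,\dots,n\}\times\mathbb R_+)$, write $\xi+h$ for the paths $\xi_j(t)+\int_0^th(j,s)\,ds$, and put
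$$\mathcal E(h)=\exp\Big(\sum_j\int h(j,s)\,d\xi_j(s)-\tfrac12\|h\|^2\Big).$$
We use two standard facts.

**(G1)** The Cameron–Martin formula: $\mathbb E\,F(\xi+h)=\mathbb E[\mathcal E(h)F(\xi)]$ for measurable $F\ge0$.

**(G2)** Let $X$ be a separable centered Gaussian process on a subset of a square of side $N$. Suppose that $\mathbb EX_p^2\le V$ and $\mathbb E(X_p-X_q)^2\le A\|p-q\|/N$. Then, for $z>0$ and an absolute constant $C$,
$$\mathbb P\big\{\sup|X|>C\sqrt A+\sqrt{2Vz}\big\}\le2e^{-z}.$$
This follows from Dudley's entropy bound and the Borell–TIS inequality [15, Theorems 1.3.3 and 2.1.1].

## III. Problem Formulation

As in [1], the position and velocity of vehicle $i$ obey
$$dx_i=v_i\,dt,\qquad dv_i=u_i\,dt+g\,d\xi_i,\qquad t\ge0,\tag{1}$$
with $g\ne0$. Let $\zeta$ be a random element, independent of $\xi$, that contains the initial data and any auxiliary randomness.

**Definition 1.** A controller is *admissible* if each $u_i$ is locally integrable and progressively measurable with respect to
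$$\mathcal F_i(t)=\sigma\big(\zeta;\ \xi_j(s)-\xi_i(s):\ j\ne i,\ 0\le s\le t-\tau(i,j)\big).$$

This is the information that delayed relative sensing and unrestricted communication provide.

**Lemma 1.** Suppose that over each link $(i,j)$, vehicle $i$ receives $x_j-x_i$, $v_j-v_i$ and arbitrary messages from $j$, all with delay $\tau_{ij}$. If its locally integrable input and its messages are causal measurable functions of $\zeta$ and the received data, then the controller is admissible. Conversely, relaying the measurements and inputs gives vehicle $i$, at time $t$, all the noise differences that generate $\mathcal F_i(t)$.

The consensus law of [1] is thus admissible. Independent sensor noise and packet losses can be included in $\zeta$. Saturation and actuator lag only restrict $u$ further. The *problem* is to minimize the risk defined next over all admissible controllers.

## IV. Value-At-Risk Of Platoon-Wide Events

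Let $y_i=x_{i+1}-x_i$ be the gaps, $\bar y=(x_n-x_1)/(n-1)$ their mean, and $d$ the target spacing. A *trip* is an interval $[t_0,t_0+T]$ with $T\ge0$ and $t_0\ge n/c$. The condition on $t_0$ replaces the steady state of [1], which a general controller need not have. Taking maxima over all gaps and all times of the trip, define
$$Z^{\rm col}=\max_{i,t}\big(\bar y(t)-y_i(t)\big),\qquad Z^{\rm det}=\max_{i,t}\big(y_i(t)-\bar y(t)\big),\qquad Z^{\pm}=\max_{i,t}|y_i(t)-d|.$$
The one-sided excursions are measured from $\bar y$ because collisions alone could be avoided by stretching the platoon without bound. For $\square\in\{{\rm col},{\rm det},\pm\}$, the value-at-risk, in units of length, is
$$\mathcal R^\square_\varepsilon=\inf\{z\ge0:\ \mathbb P(Z^\square>z)\le\varepsilon\}.$$

## V. The Fundamental Limit

Put $\ell_T=\log(1+cT)$ and $\ell_\varepsilon=\log(1/\varepsilon)$. Define
$$\mathcal R^*=\sqrt3\,|g|\,c^{-3/2}\,\psi,\qquad
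\psi=\begin{cases}\sqrt{(\ell-\ell_T)(\ell-\ell_T+\ell_\varepsilon)}+\sqrt2\,\ell_T,&1+cT\le\varepsilon n,\\[1mm]\sqrt{\ell\,(\ell+\ell_T+\ell_\varepsilon)},&1+cT>\varepsilon n.\end{cases}\tag{2}$$

**Theorem 1.** Let Assumption 1 hold. There are an absolute constant $C$ and an integer $n_0(\kappa)$ with the following property. For $n\ge n_0$, $t_0\ge n/c$, $T\ge0$, $\varepsilon\in(0,\frac12]$, every initial state, every admissible controller and each $\square$,
$$\mathbb P\Big\{Z^\square\le(1-C\ell^{-1/4})\,\mathcal R^*\Big\}\le\exp\big(-\varepsilon\,e^{\ell^{3/4}}\big).\tag{3}$$
In particular, $\mathcal R^\square_\varepsilon\ge(1-C\ell^{-1/4})\mathcal R^*$.

The proof adds to the noise a force that compresses a nested sequence of intervals. A vehicle shared by two adjacent intervals cannot tell which of them is being compressed. This gives an identity for the average compression that holds for every controller and every noise path. When the nested sequence is chosen at random, the modified noise is hard to distinguish from the original noise.

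**Remark 1.** The proof never modifies $\xi_1$ or $\xi_n$, and it remains valid if these paths are added to every $\mathcal F_i(t)$. Theorem 1 therefore also holds when the first and last vehicles measure their absolute states and send them through the network.

## VI. A Controller That Attains The Limit

Measure time in units of $1/c$ and length in units of $|g|c^{-3/2}$. We may then take $c=g=1$, as we do in this section and in the proofs of Lemma 2 and Theorems 1 and 2.

The controller spreads the effect of each disturbance, with a parabolic profile, over the vehicles that can have heard of it. Let
$$\phi(z)=\tfrac34(1-z^2)_+,\qquad \phi_a(z)=a^{-1}\phi(z/a),\qquad p_a(k)=\int_{k-1/2}^{k+1/2}\phi_a(z)\,dz .$$
For $0\le a\le\frac12$, $p_a$ is the unit mass at $0$. Set $a(s)=0$ for $s\le1$, and define $a(s)$ for $s>1$ by
$$s=1+a+3\kappa a\,(1+a/\ell)^{-1/2}.\tag{4}$$
Let $\pi$ fold $\mathbb Z$ onto $\{1,\dots,n\}$: it fixes $1,\dots,n$ and satisfies $\pi(1-k)=\pi(k)=\pi(k+2n)$. Put
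$$P^0_{ij}(s)=\sum_{k:\,\pi(k)=j}p_{a(s)}(k-i).$$
Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $s_n=(1+\kappa)n$, let
$$P(s)=\chi(s/s_n)P^0(s)+\big(1-\chi(s/s_n)\big)\tfrac1n\mathbf 1\mathbf 1^T,\qquad G(s)=sP(s).$$
The control law is
$$u_i(t)=\sum_{j\ne i}\int_0^tG''_{ij}(t-s)\,d(\xi_j-\xi_i)(s).\tag{5}$$
The noise differences are recovered from measurements as in Lemma 1. The law is linear and time-invariant, has memory $2s_n$, and does not depend on $T$ or $\varepsilon$.

**Theorem 2.** Let Assumption 1 hold with $n\ge n_0(\kappa)$, and let the platoon start with gaps $d$ and equal velocities. The law (5) is admissible, and in the original units $\mathbb E\,u_i(t)^2\le Cg^2c$. For every trip and every $\varepsilon\in(0,\frac12]$, with probability at least $1-\varepsilon$,
$$Z^\pm\le(1+C\ell^{-1/2})\,\mathcal R^*\qquad\text{and}\qquad\max_t|\bar y(t)-d|\le C\ell^{-1/2}\,\mathcal R^*.$$

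Both $Z^{\rm col}$ and $Z^{\rm det}$ are at most $Z^\pm+\max_t|\bar y-d|$. Under the hypotheses of Theorem 2, the two theorems therefore give
$$\inf_{u\ \rm admissible}\mathcal R^\square_\varepsilon=\big(1+O(\ell^{-1/4})\big)\,\mathcal R^*\tag{6}$$
for all three risks, uniformly over trips and over $\varepsilon\le\frac12$.

## VII. Trade-Offs Between Spacing, Size And Trip Length

In this section Assumption 1 holds, $t_0\ge n/c$ and $\varepsilon\le\frac12$. The designer chooses the initial state and an admissible controller. A requirement is *feasible* if it can be met throughout the trip with probability at least $1-\varepsilon$.

**Corollary 1.**

(i) The infimum of the $d$ for which "all $y_i>0$ and $x_n-x_1\le(n-1)d$" is feasible equals $(1+O(\ell^{-1/4}))\mathcal R^*$.

(ii) The infimum of the detachment distances $r^*$ for which "$0<y_i<r^*$ for all $i$" is feasible equals $(2+O(\ell^{-1/4}))\mathcal R^*$.

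**Corollary 2.** Fix $\varepsilon$ and $\alpha>0$, let $d=\alpha\sqrt3|g|c^{-3/2}\log n$, and let $n\to\infty$. If $\alpha<1$, the probability of meeting requirement (i) tends to zero uniformly over admissible controllers, even for $T=0$. If $\alpha>1$, the supremum $T_{\max}$ of the feasible trip lengths satisfies
$$cT_{\max}=n^{\theta+o(1)},\qquad\theta=\begin{cases}(\alpha-1)/(\sqrt2-1),&1<\alpha\le\sqrt2,\\ \alpha^2-1,&\alpha\ge\sqrt2.\end{cases}$$

The second branch of (2) is the value that Boole's inequality gives for the law (5). The first branch can be smaller, because a short trip meets only one realization in time of the slowest fluctuations.

## VIII. Examples Of Communication Topologies

### A. The Path With Heterogeneous Delays

Let the link delays be drawn once, independently of each other and of the noise, from distributions on $(0,\tau_{\max}]$ with common mean $\bar\tau$. By Hoeffding's inequality, a given pair $(i,j)$ satisfies
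$$\big|\tau(i,j)-\bar\tau|i-j|\big|\le\tau_{\max}\sqrt{2|i-j|\ell}$$
except with probability at most $2n^{-4}$. Hence, with probability at least $1-n^{-2}$, Assumption 1 holds with $c=1/\bar\tau$ and $\kappa=\sqrt2\,\tau_{\max}/\bar\tau$. For fixed $T$ and $\varepsilon$, the optimal risk is then
$$(\sqrt3+o(1))\,|g|\,\bar\tau^{3/2}\log n .$$
The leading term depends on the mean delay and not on the slowest link.

### B. Links Of Fixed Range

Let vehicles be linked with delay $\tau$ whenever $|i-j|\le r$, where $r$ is fixed. Then $\tau(i,j)=\tau\lceil|i-j|/r\rceil$, so Assumption 1 holds with $c=r/\tau$ and $\kappa=r$. For fixed $T$ and $\varepsilon$, the optimal risk is $(\sqrt3+o(1))|g|(\tau/r)^{3/2}\log n$.

The consensus law of [1] is
$$u_i(t)=\sum_jk_{ij}\Big[v_j-v_i+\beta\big(x_j-x_i-(j-i)d\big)\Big](t-\tau),\qquad k_{ij}=k_{ji}\ge0.$$
For comparison we record a delayed version of a scaling known from [5].

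**Proposition 1.** Suppose that $k_{ij}=0$ for $|i-j|>r$ and that the noise-free consensus law converges to a platoon. For large $n$, some gap has steady-state standard deviation at least $|g|\tau^{3/2}\sqrt n/C_r$, where $C_r$ depends only on $r$.

Thus, for fixed $r$, $T$ and $\varepsilon$, the largest platoon with a prescribed two-sided risk grows exponentially with that risk under optimal control. Under the consensus law in steady state it grows at most quadratically.

## IX. Discussion

With relative sensing and a finite information speed, no controller keeps an arbitrarily long platoon safe at a fixed spacing. Formula (6) gives the necessary growth, and to leading order the network enters only through $c$.

The results have three limitations. First, they are asymptotic and the error terms decay slowly, so they do not give numerical margins for small platoons. Second, Theorem 2 uses exact measurements, unrestricted message rates and unsaturated actuators, although Theorem 1 needs none of these. Third, the model excludes drag and absolute velocity sensing by the interior vehicles, either of which breaks the invariance behind the lower bound. The second-order term in (6) remains open.

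## Appendix A: Estimates For The Closed-Loop Response

Let $\gamma_i(s)$ be row $i+1$ minus row $i$ of $G(s)$, and let $\bar\gamma$ be the average of $\gamma_1,\dots,\gamma_{n-1}$. These vectors vanish for $s\ge2s_n$.

**Lemma 2.** For $0\le s\le s'$ and all $i,i'$:

(a) $\displaystyle\int_s^{s'}\|\gamma_i\|^2\le\frac32\log\frac{1+s'}{1+s}+C\log\ell$.

(b) $\displaystyle\|\gamma_i(s)-\gamma_{i'}(s')\|^2\le C\,\frac{|i-i'|+s'-s}{(1+s)^2}$.

(c) $\int_0^\infty\|\bar\gamma\|^2\le C$.

(d) $G'$ is Lipschitz, and almost everywhere each row of $G''(s)$ has norm at most $C/(1+s)$.

*Proof.* By (4), $0<a'(s)\le1$ and $|a''(s)|\le C/s$ for $s>1$, and $s/C\le a(s)\le s$ for $s\ge2$.

Let $q_a(k)=p_a(k)-p_a(k-1)$. Then $q_a(1-k)=-q_a(k)$ and
$$q_a(k)=\int\phi_a'(z)\big(1-|z-k+\tfrac12|\big)_+dz,\qquad\phi_a'(z)=-\frac{3z}{2a^3}\mathbf 1_{|z|<a}.$$
The tent functions in this integral have mass one and sum to one. By Jensen's inequality, integration against them is a contraction from $L^2(\mathbb R)$ to square-summable sequences. For integers $j$ and $0<a\le\tilde a$, this gives
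$$\|q_a\|^2\le\tfrac32a^{-3},\qquad\|q_a(\cdot-j)-q_{\tilde a}\|^2\le C(|j|+\tilde a-a)\,a^{-4}.\tag{7}$$
To check the second bound, put $e=|j|+\tilde a-a$. If $e\ge a$, it follows from the first. If $e<a$, the functions $\phi_a'(\cdot-j)$ and $\phi'_{\tilde a}$ differ by $O(ea^{-3})$ on their common support, and by $O(a^{-2})$ on a remaining set of length $O(e)$.

The vector $\gamma_i(s)$ is the folded image of $-s\chi(s/s_n)\,q_{a(s)}(\cdot-i)$. For $s\le4s_n$, folding adds at most $C$ terms in each coordinate. In particular, $\|\gamma_i(s)\|^2\le C/(1+s)$.

(a) By symmetry assume $i\le n/2$. Times $s\le2$ contribute at most $C$. For $s\ge2$ there are three ranges.

- If $a\le i-1$, no folding occurs. By (4) and (7),
$$\|\gamma_i(s)\|^2\le\frac3{2s}\Big(\frac sa\Big)^3\le\frac3{2s}+\frac C{s^2}+\frac C{s\sqrt{1+s/\ell}}.$$
The last two terms have integral at most $C\log\ell$.
- If $i-1<a\le n/2-1$, only the left reflection occurs, and the folded entries are $q_a(j-i)-q_a(j+i)$. By (7), $\|\gamma_i(s)\|^2\le Ci/s^2$. Since $s\ge i$ here, the integral is at most $C$.
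- If $a>n/2-1$, then $s\ge n/2$, and $C/s$ has bounded integral up to $2s_n$.

(d) For $r=1,2$ and almost every $a$,
$$\partial_a^rp_a(k)=a^{-r}\Big[w_r\Big(\frac{k+1/2}a\Big)-w_r\Big(\frac{k-1/2}a\Big)\Big],\qquad w_1=-z\phi,\quad w_2=2z\phi+z^2\phi'.$$
Both $w_r$ have bounded variation, and $w_1$ is Lipschitz. So $\|\partial_a^rp_a\|\le Ca^{-r}$, and these derivatives vanish for $a<\frac12$. The rows of $P'$ and $P''$ therefore have norms at most $C/s$ and $C/s^2$, and they vanish for $s\le1$. Now use $G''=2P'+sP''$.

(b) For $s\le2$, use that $\gamma_i$ is bounded and is Lipschitz on $[0,3]$. For $s\ge2$ and $s'\ge2s$, use $\|\gamma_i(s)\|^2\le C/(1+s)$. For $2\le s\le s'\le2s$, use (7) and the fact that $s\chi(s/s_n)$ has Lipschitz constant at most $C$.

(c) For $s\le2s_n$, each row of $P^0(s)$ is a probability vector with entries at most $C/(1+s)$. The average $\bar\gamma$ telescopes, so $\|\bar\gamma(s)\|^2\le Cs/n^2$. Integrate up to $2s_n$. ∎

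## Appendix B: Proofs

### Proof of Lemma 1

For a link $(i,j)$ we have $\mathcal F_j(t-\tau_{ij})\subseteq\mathcal F_i(t)$. This follows from the triangle inequality for $\tau(\cdot,\cdot)$ and from $\xi_k-\xi_j=(\xi_k-\xi_i)-(\xi_j-\xi_i)$. The relative state at time $s$ is determined by $\zeta$ and by $\xi_j-\xi_i$, $u_i$, $u_j$ on $[0,s]$. Induction in time steps of length $\min\tau_{ij}$ shows that all data received by $i$ up to time $t$ are $\mathcal F_i(t)$-measurable.

Conversely, $g\,d(\xi_j-\xi_k)=d(v_j-v_k)-(u_j-u_k)\,dt$ on each link. Relay these quantities and sum them along a fastest path. ∎

### Proof of Theorem 1

Throughout, $n$ is large in terms of $\kappa$ only, and all constants are absolute. Put
$$\delta=\ell^{-1/4},\qquad K=2\big\lceil e^{\sqrt\ell}\,\big\rceil .$$
Let $m$ be the largest integer such that $\Lambda:=\ell-m\log K\ge C_0\ell^{3/4}$. The constant $C_0$ is chosen in Step 7. Then $m\le\sqrt\ell$, $\log K\le2\sqrt\ell$ and $\Lambda\le(C_0+1)\ell^{3/4}$.

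**Step 1: What a vehicle cannot see.** If $\tau(i,j)\le\sigma$, Assumption 1 gives
$$|i-j|\le\sigma+|i-j|/\ell+\kappa^2\ell^2/4,$$
and hence $|i-j|\le(1+2/\ell)\sigma+K$. Define
$${\rm Cone}(i,t)=\{(j,s):0\le s\le t,\ |j-i|\le(1+2/\ell)(t-s)+K\}.$$

The variable $x_i(t)-\int_0^t\xi_i(s)\,ds$ is a measurable function of the generators of $\mathcal F_i(t)$. Fix such a function for each of the finitely many pairs $(i,t)$ used below. Then $x_i(t)$ depends only on $\zeta$ and the noise increments in its cone.

If $h(j,s)=h_0(s)$ throughout ${\rm Cone}(i,t)$, adding $h$ leaves the generators unchanged. In that case
$$x_i(t;\xi+h)=x_i(t;\xi)+\int_0^t(t-s)h_0(s)\,ds.\tag{8}$$
No other property of the controller will be used.

**Step 2: A profile over scales.** Define a positive function $b$ on $[0,\ell]$ as follows. In the first case of (2), let $b^2=2$ on $[0,\ell_T]$ and $b^2=1+\ell_\varepsilon/(\ell-\ell_T)$ on $(\ell_T,\ell]$. In the second case, let $b^2=1+(\ell_T+\ell_\varepsilon)/\ell$ everywhere.

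With $b_*=\min b$, we have $1\le b_*^2\le b^2\le2b_*^2$ and
$$\int_0^\ell b=\psi,\qquad\int_z^\ell b^2\le(\ell-z)+(\ell_T-z)_++\ell_\varepsilon\quad(0\le z\le\ell).\tag{9}$$
In the first case this is direct integration. In the second, $\ell_T+\ell_\varepsilon\ge\ell$ gives $(\ell-z)(\ell_T+\ell_\varepsilon)/\ell\le\ell_T+\ell_\varepsilon-z$.

Let $b_k$ be the mean of $b$ on $[k\log K,(k+1)\log K]$, and put
$$\Delta_k=\sqrt3\,b_k\Big(1-\frac{12}\ell\Big)\log\frac K{\ell^2},\qquad\Delta=\sum_{k=1}^{m-1}\Delta_k.$$
The part of $\int b$ omitted from this sum is at most $\sqrt2\,b_*(\log K+\Lambda)$, while $\psi\ge b_*\ell$. Hence, with $C$ depending only on $C_0$,
$$\Delta\ge(1-C\delta)\sqrt3\,\psi.\tag{10}$$

**Step 3: Cells and trees.** Form $B=\lfloor(n-1)/K^m\rfloor$ consecutive *blocks* of $K^m$ gaps. Divide each block into consecutive *level-$k$ intervals* of $K^k$ gaps, for $1\le k\le m$. Adjacent intervals share an end vehicle. Set
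$$\mu=\min\{m-1,\lfloor\ell_T/\log K\rfloor\},\qquad W=1+\lfloor(T+1-K^\mu)/K^m\rfloor .$$
There are $W$ *windows*, with base times $t_*=t_0,\ t_0+K^m,\dots,\ t_0+(W-1)K^m$. The *sample times* of a window are
$$t=t_*+\sum_{k=1}^{\mu-1}a_kK^k,\qquad a_k\in\{K/2,\dots,K-1\}.$$
They all belong to the trip. If $\mu\le1$, the only sample time is $t_*$. We have
$$\log B\ge\Lambda-1,\qquad\log W\ge\ell_T-\mu\log K-\log(2K).\tag{11}$$
The second bound is trivial if $\mu=\lfloor\ell_T/\log K\rfloor$. If $\mu=m-1$, it follows from $2WK^m\ge T+1$.

A *cell* is a block together with a window. Fix a cell. Let $[t]_k$ be the sample time $t$ with its digits of index less than $k$ set to zero, so that $0\le t-[t]_k<K^k$.

A *level-$k$ node* is a pair $\nu=(J,t_\nu)$, where $J$ is a level-$k$ interval and $t_\nu=[t]_k$ for some sample time $t$. Its parent is $(I,[t]_{k+1})$, where $I\supset J$ has level $k+1$. This defines a tree rooted at level $m$, in which nodes of the same level have equally many children. Level $k$ has
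$$N_k=K^{m-k}(K/2)^{(\mu-k)_+}$$
nodes.

Let $J^\circ$ be $J$ without its end vehicles. The *box* of $\nu$ is $J^\circ\times[t_\nu,t_\nu+K^k)$ if $k\le\mu$, and $J^\circ\times\mathbb R_+$ otherwise. Boxes are nested along branches, and distinct nodes of one level have disjoint boxes.

The *core* of the block consists of its vehicles at distance more than $4K^m/\ell$ from both ends. The *region* of the cell is
$${\rm core}\times[t_*-K^m/\ell,\ t_*+K^m/\ell].$$
It lies in positive time because $t_0\ge n$. If a vehicle is not interior to the block, its cone at a sample time of this window misses the region. Indeed, at those times the cone has radius at most $2(K^m/\ell+K^{m-1})+K\le4K^m/\ell$.

Call a level-$(m-1)$ interval *peripheral* if it is not contained in the core. The fraction of such intervals is at most $10/\ell\le\delta$.

**Step 4: The shifts.** Let $\nu=([q,q+K^k],t_\nu)$ have level $k\le m-1$ and parent interval $I=[p,p+K^{k+1}]$. Put $w=2K^{k+1}/\ell$. Let $\Phi(j)$ be the point of $[p+3w,\ p+K^{k+1}-3w]$ nearest to $j$. Writing $\sigma=t_\nu-s$, define
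$$h_\nu(j,s)=-\sqrt3\,b_k\,\frac{\Phi(j)-\Phi(q)}{\sigma^2}\quad\text{if}\quad\ell K^k\le\sigma\le\frac{K^{k+1}}\ell,\quad|j-q|\le\Big(1+\frac6\ell\Big)\sigma,\tag{12}$$
and $h_\nu=0$ elsewhere. There is one exception: set $h_\nu=0$ if $I$ is contained in a peripheral interval.

Let $H_\nu$ be the sum of the shifts of $\nu$ and its ancestors, the root having shift zero. The shifts have three properties.

*Support.* If $h_\nu(j,s)\ne0$, then $|j-q|\le w$ and $\Phi(j)\ne\Phi(q)$. Both $j$ and $q$ then lie in $I$, at distance more than $2w$ from its ends. In particular, the first and last subintervals of $I$ have zero shift. If $k<\mu$, the condition $a_k\ge K/2$ places the time support inside the parent's time interval. So $h_\nu$ is supported in its parent's box. By the exception above, it is also supported in the region of the cell.

*Orthogonality.* The shift of a level-$k$ node $\nu$ acts no later than $t_\nu-\ell K^k$. The shifts of its descendants act no earlier than $t_\nu-K^k/\ell$. Shifts along a branch are therefore orthogonal.

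*Energy.* The map $\Phi$ is 1-Lipschitz, and $\sum_{|j|\le z}j^2\le\frac23(z+\frac12)^3$. Using Jensen's inequality in the last step,
$$\tfrac12\|h_\nu\|^2\le\Big(1+\frac7\ell\Big)^3b_k^2\log K\le\Big(1+\frac7\ell\Big)^3\int_{k\log K}^{(k+1)\log K}b^2.\tag{13}$$

In Steps 5 and 6, fix $\zeta$ and all noise increments outside the region. Let $\mathbb P$ denote the law of the remaining noise. Let $\mathbb Q_k$ be its law after adding $H_\nu$, where $\nu$ is an independent uniform level-$k$ node.

**Step 5: The shifts force a short gap.** Fix a threshold $\lambda(t)$ for each sample time. Let $F$ be the event that $y_i(t)<\lambda(t)$ for some gap of the block and some sample time.

Let $f$ be the fraction of sample times at which the mean gap of the block is at most $\lambda(t)+(1-2\delta)\Delta$. This mean depends only on the end vehicles of the block, so $f$ is already fixed. We claim that
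$$\max_{1\le k\le m}\mathbb Q_k(F)\ge\frac{\delta f}{mK}.\tag{14}$$

Fix one of the times $t$ counted by $f$, and fix a noise path $\xi$. For a level-$k$ interval $J$, let $\nu=(J,[t]_k)$ and
$$S(J)=\big(\text{mean gap of $J$ at time $t$ under }\xi+H_\nu\big)-\lambda(t).$$
Let $I$ have level $k+1$ and subintervals $J_a=[q_a,q_{a+1}]$, $1\le a\le K$. If $I$ is contained in a peripheral interval, the mean of the $S(J_a)$ equals $S(I)$. We show that otherwise
$$\frac1K\sum_{a=1}^KS(J_a)\le S(I)-\Delta_k.\tag{15}$$

Write $h_a$ for the shift of $(J_a,[t]_k)$, and $\xi'$ for the noise used in $S(I)$. In the time range of (12), the cone at time $t$ of either end of $J_a$ lies within distance
$$(1+2/\ell)\sigma+4K^k\le(1+6/\ell)\sigma$$
of $q_a$. On ${\rm Cone}(q_{a+1},t)$ and in this time range, we therefore have
$$h_a-h_{a+1}=-\sqrt3\,b_k\big(\Phi(q_{a+1})-\Phi(q_a)\big)\sigma^{-2}.$$
This does not depend on the vehicle, and both shifts vanish at other times. By (8),
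$$x_{q_{a+1}}(t;\xi'+h_a)-x_{q_{a+1}}(t;\xi'+h_{a+1})=-\sqrt3\,b_k\,\Gamma\,\big(\Phi(q_{a+1})-\Phi(q_a)\big),$$
where
$$\Gamma=\int_{\ell K^k}^{K^{k+1}/\ell}\frac{\sigma+t-[t]_k}{\sigma^2}\,d\sigma\ge\log\frac K{\ell^2}.$$
Since $h_1=h_K=0$ and $\Phi(q_K)-\Phi(q_1)=K^{k+1}-6w$, summation gives
$$\sum_{a=1}^K(x_{q_{a+1}}-x_{q_a})(t;\xi'+h_a)=(x_{q_{K+1}}-x_{q_1})(t;\xi')-\sqrt3\,b_k\Gamma\,(K^{k+1}-6w).$$
Dividing by $K^{k+1}$ proves (15).

Call $J$ *negative* if $S(J)<0$, and let $\rho_k$ be the fraction of level-$k$ intervals that are negative. We show that
$$\sum_{k=1}^m\rho_k\ge\delta/K.\tag{16}$$
This is clear if the block itself is negative. Otherwise choose a uniform nested chain of intervals from level $m$ down to level $1$. Follow the chain, and stop on reaching level $1$ or an interval that has a negative subinterval at the next level.

The value of $S$ at the stopping point is nonnegative. By (15) and optional stopping,
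$$(1-2\delta)\Delta\ \ge\ S({\rm block})\ \ge\ \Delta\cdot\Pr\{\text{level 1 is reached and the chain has no peripheral interval}\}.$$
The chain has a peripheral interval with probability at most $\delta$. So it stops above level $1$ with probability at least $\delta$. The probability that its level-$(k+1)$ interval has a negative level-$k$ subinterval is at most $K\rho_k$. This proves (16).

If $J$ is negative, then $\xi+H_\nu\in F$. A uniform sample time and a uniform level-$k$ interval give a uniform level-$k$ node. Averaging (16) over $\xi$ and $t$ gives $\sum_k\mathbb Q_k(F)\ge\delta f/K$, which proves (14).

**Step 6: Removing the shifts.** Define
$$\Omega=2\max_\nu\|h_\nu\|\,\max_\nu\|H_\nu\|,\qquad X=\Omega+\max_{1\le l\le m}\ \max_{\omega\text{ of level }l}\Big[\frac{1+\delta}2\|H_\omega\|^2-\log N_l\Big].$$
We claim that, for every event $F$ and every $k$,
$$\mathbb P(F)\ge\mathbb Q_k(F)^{1+1/\delta}\,m^{-1/\delta}e^{-X}.\tag{17}$$

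By (G1), the density of $\mathbb Q_k$ is $\mathcal L=N_k^{-1}\sum_\nu\mathcal E(H_\nu)$, and
$$\mathbb E\,\mathcal L^{1+\delta}=\frac1{N_k}\sum_\nu\mathbb E\bigg[\Big(\frac1{N_k}\sum_{\nu'}\mathcal E(H_{\nu'})\,e^{\langle H_\nu,H_{\nu'}\rangle}\Big)^\delta\bigg].$$
Fix $\nu$, and group the nodes $\nu'$ by their lowest common ancestor $\omega$ with $\nu$. There are at most $m$ groups. Suppose that $\omega$ has level $l$, and write $H_\nu=H_\omega+R$ and $H_{\nu'}=H_\omega+R'$. Both $R$ and $R'$ are orthogonal to $H_\omega$.

If $l=k$, then $R=R'=0$. If $l>k$, write $R=h+R_1$ and $R'=h'+R_1'$, where $h$ and $h'$ are the shifts of two distinct children of $\omega$. The remainders $R_1$ and $R_1'$ are supported in the disjoint boxes of these children. Hence
$$\langle R,R'\rangle=\langle h,R'\rangle+\langle R_1,h'\rangle\le\Omega.$$

The group thus contributes $\mathcal E(H_\omega)e^{\|H_\omega\|^2}Y$ to the inner average, where
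$$Y=N_k^{-1}\sum_{\nu'\text{ in the group}}\mathcal E(R')e^{\langle R,R'\rangle}.$$
By orthogonality, $Y$ is independent of $\mathcal E(H_\omega)$. The group has at most $N_k/N_l$ members, so $\mathbb EY\le e^\Omega/N_l$. By Jensen's inequality, the $\delta$-th moment of the contribution is at most
$$\exp\Big(\frac{\delta(1+\delta)}2\|H_\omega\|^2\Big)\Big(\frac{e^\Omega}{N_l}\Big)^\delta\le e^{\delta X}.$$
Subadditivity of $z\mapsto z^\delta$ gives $\mathbb E\mathcal L^{1+\delta}\le me^{\delta X}$. Hölder's inequality applied to $\mathbb Q_k(F)=\mathbb E[\mathcal L\mathbf 1_F]$ now proves (17).

It remains to bound $X$. By (13), $\Omega\le Cb_*^2\sqrt{\ell\log K}\le Cb_*^2\ell^{3/4}$. For $\omega$ of level $l$ and $z=l\log K$, (13) and (9) give
$$\frac{1+\delta}2\|H_\omega\|^2\le\int_z^{\ell-\Lambda}b^2+Cb_*^2\ell^{3/4}\le(\ell-z)+(\ell_T-z)_++\ell_\varepsilon-b_*^2\big(\Lambda-C\ell^{3/4}\big).$$
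Also,
$$\log N_l\ge(\ell-\Lambda-z)+(\mu\log K-z)_+-m\log2 .$$
Subtract these bounds, and use $(\ell_T-z)_+-(\mu\log K-z)_+\le\ell_T-\mu\log K$ together with (11). We obtain a constant $C_1$, independent of $C_0$, such that for $C_0\ge C_1$,
$$X\le\log(BW/\varepsilon)-(C_0-C_1)\ell^{3/4}.\tag{18}$$

Finally, $\delta^{-1}\log(4mK/\delta^2)=O(\ell^{3/4})$. So (14) and (17) give a constant $C_2$, independent of $C_0$, such that
$$f\ge\delta/4\quad\Longrightarrow\quad\mathbb P(F)\ge p_0:=\exp\big(-X-C_2\ell^{3/4}\big).\tag{19}$$

**Step 7: Combining the cells.** Put $M=(1-3\delta)\Delta$ and $C_0=C_1+C_2+2$. Fix a window, and condition on $\zeta$ and all noise outside its $B$ regions. By Step 3, this determines $\bar y$ and all block means at the sample times. The gaps of different blocks at these times are conditionally independent.

For $Z^{\rm col}$, take $\lambda(t)=\bar y(t)-M$. Call the window *safe* if no block has its event $F$ and all remaining gaps are also at least $\lambda(t)$ at the sample times. In a safe window the numbers $y_i(t)-\lambda(t)$ are nonnegative, and their sum is $(n-1)M\le(B+1)K^mM$. At each sample time, the number of blocks whose mean gap exceeds $\lambda(t)+(1-2\delta)\Delta$ is then at most
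$$(B+1)\frac{1-3\delta}{1-2\delta}\le B(1-\delta/2).$$
The average of $f$ over the blocks is thus at least $\delta/2$, so at least $\delta B/4$ blocks have $f\ge\delta/4$.

This last condition is determined by the conditioning. If it fails, the window cannot be safe. If it holds, (19) and conditional independence apply. In both cases the window is safe with conditional probability at most $\exp(-p_0\delta B/4)$.

The sample times of earlier windows precede the present regions, so the safety of those windows is also determined by the conditioning. Iterating over the windows and using (18),
$$\mathbb P\{Z^{\rm col}\le M\}\le\exp(-p_0\delta BW/4)\le\exp\big(-\varepsilon e^{\ell^{3/4}}\big).$$

Changing the signs of $x$, $v$, $u$ and $\xi$ preserves admissibility, and gives the same bound for $Z^{\rm det}$.

For $Z^\pm$, use the threshold $d-M$ for $y$ and the threshold $-d-M$ for $-y$. Each block mean is either at most $d$ or at least $d$. In every block, one of the two choices therefore has $f\ge\frac12$. By (19), every block has $|y_i-d|>M$ at some sample time with conditional probability at least $p_0$. The same iteration applies.

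Together with (10), this proves (3). The bound on $\mathcal R_\varepsilon^\square$ follows because $1-e^{-2\varepsilon}>\varepsilon$ for $0<\varepsilon\le\frac12$. ∎

### Proof of Theorem 2

*Admissibility.* If $j\ne i$ and $P^0_{ij}(s)\ne0$, then $1\le|i-j|<a+\frac12$, so $|i-j|\le2a$. Assumption 1 and (4) give
$$\tau(i,j)<a+\tfrac12+2\kappa\min\{a,\sqrt{a\ell}\}<s.$$
Also $\tau(i,j)\le s_n$ for all $i,j$. Hence $G_{ij}(s)=0$ for $s\le\tau(i,j)$, and (5) is admissible.

Since $G(s)\mathbf 1=s\mathbf 1$, the rows of $G''$ sum to zero, so $u(t)=\int_0^tG''(t-s)\,d\xi(s)$. Lemma 2(d) gives $\mathbb Eu_i^2\le C$, which is $Cg^2c$ in the original units. As $G(0)=0$ and $G'(0)=I$, integrating (1) gives
$$Y_i(t):=y_i(t)-d=\int_0^t\gamma_i(t-s)\cdot d\xi(s).$$

*Reduction to a grid.* Put $\Sigma=\ell+\ell_T+\ell_\varepsilon$. Consider the pairs $(i,t)$ with $t-t_0\in\{0,1,\dots,\lfloor T\rfloor\}$. There are at most $e^{\ell+\ell_T}$ of them.

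By Lemma 2(b), $\mathbb E(Y_i(t')-Y_i(t))^2\le C|t'-t|$ for $|t'-t|\le1$. The same holds for $\bar y-d$, whose variance is at most $C$ by Lemma 2(c). Apply (G2) on each unit time interval. Outside an event of probability $\varepsilon/2$, both $\max|\bar y-d|$ and all oscillations of the $Y_i$ on these intervals are at most $C\sqrt\Sigma$.

In both cases of (2), $\sqrt\Sigma\le C\ell^{-1/2}\psi$. It remains to bound $|Y|$ on the grid, with failure probability $\varepsilon/2$.

*The case $1+T>\varepsilon n$.* By Lemma 2(a), $\mathbb EY_i(t)^2\le V:=\frac32\ell+C\log\ell$. By a union bound, with probability at least $1-\varepsilon/2$ all grid values satisfy
$$|Y|\le\sqrt{2V(\Sigma+\log4)}\le(1+C\ell^{-1/2})\sqrt3\,\psi.$$

*The case $N:=1+T\le\varepsilon n$.* Put
$$\ell_1=\ell-\ell_T,\qquad\ell_2=\ell_T,\qquad\beta_1=\sqrt{1+\ell_\varepsilon/\ell_1},\qquad\beta_2=\sqrt2.$$
Then $1\le\beta_1\le\beta_2$, $\psi=\beta_1\ell_1+\beta_2\ell_2$ and $\Sigma=\beta_1^2\ell_1+\beta_2^2\ell_2$.

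Write $Y=Y^{(1)}+Y^{(2)}$, where $Y^{(1)}$ is the contribution of the noise before time $t_0-N$. The two parts are independent. By Lemma 2(a), their variances satisfy $V_r\le\frac32\ell_r+C\log\ell$ for $r=1,2$. By Lemma 2(b),
$$\mathbb E\big(Y^{(1)}_i(t)-Y^{(1)}_{i'}(t')\big)^2\le C\,\frac{|i-i'|+|t-t'|}N.$$
Cover the index set by at most $2e^{\ell_1}$ squares of side $N$. Apply (G2) with $z=\ell_1+\ell_\varepsilon+\log16$. With probability at least $1-\varepsilon/4$,
$$\sup|Y^{(1)}|\le\lambda_1:=\sqrt3\,\beta_1\ell_1+C\log\ell.$$

Let $\eta_r=2\beta_r/\sqrt3$ and $\lambda=\sqrt3\,\psi+C'\log\ell$. Since $\eta_2\ge\eta_1$, at each grid point
$$\begin{aligned}
\mathbb P\{Y^{(1)}\le\lambda_1,\ Y>\lambda\}&\le\mathbb E\exp\big(\eta_2(Y-\lambda)+(\eta_2-\eta_1)(\lambda_1-Y^{(1)})\big)\\
&=\exp\big(\tfrac12\eta_1^2V_1+\tfrac12\eta_2^2V_2-\eta_2\lambda+(\eta_2-\eta_1)\lambda_1\big)\\
&\le\exp\big(-\Sigma+(C-\eta_2C')\log\ell\big).
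\end{aligned}$$
For $C'$ large this is at most $e^{-\Sigma}/8$. Summing over the grid and both signs costs at most $\varepsilon/4$. So $|Y|\le\lambda$ on the grid with probability at least $1-\varepsilon/2$. Since $\psi\ge\ell$, we have $\lambda\le(1+C\ell^{-1/2})\sqrt3\,\psi$. ∎

### Proof of Corollaries 1 and 2

Requirement (i) implies $Z^{\rm col}\le d$. Requirement (ii) implies $Z^\pm\le r^*/2$ for the target spacing $r^*/2$. Theorem 1 gives both lower bounds.

Conversely, apply Theorem 2 with target spacing $d'=(1+2C\ell^{-1/2})\mathcal R^*$. With probability at least $1-\varepsilon$, all gaps lie in $(0,2d')$ and $\bar y\le d'+C\ell^{-1/2}\mathcal R^*$. This proves Corollary 1.

For fixed $\varepsilon$ and $\ell_T/\ell\to\theta$, the ratio $\psi/\ell$ tends to $1+(\sqrt2-1)\theta$ if $\theta\le1$, and to $\sqrt{1+\theta}$ if $\theta\ge1$. This limit is continuous and strictly increasing in $\theta$, and feasibility is monotone in $T$. Inverting the limit proves Corollary 2 for $\alpha>1$. For $\alpha<1$, use (3) with $T=0$. ∎

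### Proof of Proposition 1

Let $L$ be the Laplacian with weights $k_{ij}$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf q_j$. By [1, Theorems 1 and 2], convergence implies $\lambda_n\tau<\pi/2$ and $0<\beta\tau<1$, and the steady-state gap variances are
$$\sigma_i^2=\frac{g^2\tau^3}{2\pi}\sum_{j\ge2}\big(\mathbf q_j(i+1)-\mathbf q_j(i)\big)^2f(\lambda_j\tau,\beta\tau),$$
where
$$f(s_1,s_2)=\int_{\mathbb R}\frac{d\omega}{(s_1s_2-\omega^2\cos\omega)^2+\omega^2(s_1-\omega\sin\omega)^2}.$$

Since $k_{ij}\le\lambda_n$ and links have range $r$, every vector $\mathbf q$ satisfies
$$\tau\,\mathbf q^TL\mathbf q\le C_r\sum_i\big(\mathbf q(i+1)-\mathbf q(i)\big)^2.$$
The test vector $\mathbf q(i)=i-(n+1)/2$ gives $s_1:=\lambda_2\tau\le C_r/n^2$. The choice $\mathbf q=\mathbf q_2$ gives $\sum_i(\mathbf q_2(i+1)-\mathbf q_2(i))^2\ge s_1/C_r$.

For $s_1\le\frac14$ and $0<s_2<1$, the equation $\omega^2\cos\omega=s_1s_2$ has a root $\omega_0\in[0,\sqrt{2s_1}]$. On $[\omega_0,\omega_0+s_1]$ we have $\omega\le2\sqrt{s_1}$, and the denominator in $f$ is at most $136s_1^3$. Thus $f(s_1,s_2)\ge1/(136s_1^2)$. Keeping only the term $j=2$,
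$$\sum_i\sigma_i^2\ge\frac{g^2\tau^3}{C_rs_1}\ge\frac{g^2\tau^3n^2}{C_r}.$$
Some $\sigma_i^2$ is therefore at least $g^2\tau^3n/C_r$. ∎

## References

[1] C. Somarakis, Y. Ghaedsharaf and N. Motee, "Risk of collision and detachment in vehicle platooning: Time-delay-induced limitations and tradeoffs," *IEEE Trans. Automat. Control*, vol. 65, no. 8, 2020. Theorem numbers refer to the extended version, arXiv:1812.04548.

[2] G. Liu, C. Somarakis and N. Motee, "Risk of cascading collisions in network of vehicles with delayed communication," arXiv:2312.17147.

[3] V. Pandey, G. Liu, A. Amini and N. Motee, "Quantification of distributionally robust risk of cascade of failures in platoon of vehicles," *Proc. IEEE Conf. Decision and Control*, 2023.

[4] V. Pandey and N. Motee, "Entropic value-at-risk for inter-vehicle collision in platoons: Network- and delay-induced bounds on risk due to extreme events," arXiv:2605.08015.

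[5] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, no. 9, 2012.

[6] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[8] R. Fan and N. Lynch, "Gradient clock synchronization," *Proc. ACM Symp. Principles of Distributed Computing*, 2004.

[9] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

[10] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Systems & Control Letters*, vol. 54, 2005.

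[11] E. Jensen and B. Bamieh, "On structured-closed-loop versus structured-controller design: The case of relative measurement feedback," arXiv:2008.11291.

[12] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Advances in Mathematics*, vol. 22, 1976.

[13] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, "Searching for a trail of evidence in a maze," *Annals of Statistics*, vol. 36, no. 4, 2008.

[14] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lettres*, vol. 46, 1985.

[15] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.
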